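# Overlapping Blocks and Random Frames in Resilient Bounded Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how the coordinates of a state in $\mathbb R^d$ should be grouped in resilient bounded consensus. The known algorithm cuts a fixed coordinate system into disjoint blocks and keeps each block in the convex hull of the normal agents' initial values. We allow the blocks to overlap and the orthonormal frame to be drawn publicly at random. The resilience of a family of blocks is determined exactly by the number $k$ of edges in a largest tree that the blocks support. We measure error by the Hausdorff distance from the guaranteed region to the convex hull of $n$ initial states, relative to their diameter. In a fixed frame, overlap does not reduce the worst-case error. We find that error exactly, which proves a conjecture of Abbas, Shabbir, Li and Koutsoukos with the sharp constant. In a random frame independent of the initial states, blocks sharing a common core have expected error $O(\sqrt{\log n}/k^{1/4})$ in every dimension. For fixed $\gamma>0$, large $n$, $d\ge n$ and $\log^2n\le k\le n^{1-\gamma}$, this order is optimal among all families of blocks, whereas disjoint blocks have error bounded away from zero.

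## I. Introduction

Consider agents that hold states in $\mathbb R^d$ and repeatedly exchange them over a network. Up to $F$ neighbors of each normal agent may be adversarial. The normal agents must agree on a point, ideally one in the convex hull $\mathcal C$ of their initial states. This task arises in multirobot rendezvous [3] and in fault-tolerant distributed computing [2].

Staying in $\mathcal C$ is expensive in high dimensions. It needs more than $(d+1)F$ agents [2], and the algorithm of Yan, Li, Mo and Wen [4] asks for a $((d+1)F+1)$-robust network. Abbas, Shabbir, Li and Koutsoukos [1] reduce the cost by partitioning the coordinates into blocks and treating each block separately. The agents then stay in a larger region $\mathcal B$, whose distance from $\mathcal C$ can be of order $\sqrt d$ times the diameter of $\mathcal C$. Xiang and Vaidya [6] had earlier imposed the convex hull condition on *all* blocks of a given size. They showed that this costs as much as the original problem, even for blocks of size two.

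Dimension-free guarantees are known for conditions based on enclosing balls, in aggregation and in complete networks [7], [8]. Random projections have been used to reduce the dimension in Byzantine-robust learning [9], [10], and random rotations to reduce coordinate-wise quantization error [11].

In this paper, we examine two choices made in [1]: the blocks are disjoint, and the coordinate frame is fixed. *What is the best accuracy at a given resilience if both restrictions are removed?* Our main contributions are:

- We determine the resilience of every family of blocks. The dimension $d$ in the threshold $(d+1)F+1$ is replaced by the size $k$ of a largest tree supported by the blocks. A memoryless algorithm keeps the agents in $\mathcal B$ and reaches agreement on all $((k+1)F+1)$-robust networks.

- In a fixed frame, the optimal worst-case relative error for $n$ normal agents is exactly $(m-1)/\sqrt{2m}$, where $m=\min\{n,\lceil d/k\rceil\}$. A partition attains it. The case $k=1$ proves the conjecture in [1].

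- In a random frame independent of the initial states, we obtain expected relative error of order at most
$$\min\left\{\sqrt{1+\frac{\log n}{k}},\ \frac{\sqrt{\log n}}{k^{1/4}}\right\}.$$
The adversaries may know the frame. For fixed $\gamma>0$, large $n$, $d\ge n$ and $k\le n^{1-\gamma}$, no family of blocks improves this order, and partitions achieve only the first term.

To our knowledge, this is the first dimension-free error bound for a memoryless algorithm on arbitrary robust networks that can tend to zero with $k$ only polylogarithmic in $n$. As in [1], accuracy refers to the guaranteed region $\mathcal B$. Our lower bounds on the error concern these regions, and not arbitrary consensus protocols.

Section II fixes notation, and Section III recalls the method of [1]. Section IV introduces overlapping blocks and the algorithm. Section V analyzes resilience and accuracy. Section VI gives an example, and Section VII concludes.

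## II. Preliminaries

The network at time $t$ is a directed graph $\mathcal G(t)$ on a fixed set of at least two agents. The *neighbors* of an agent are the agents from which it receives. The graph is *$r$-robust* [5] if, of any two disjoint nonempty sets of agents, one contains an agent with at least $r$ neighbors outside that set. For $r\ge2$, taking a singleton and its complement shows that every agent has at least $r$ neighbors.

We write $[d]=\{1,\dots,d\}$, and $x_I$ for the restriction of a vector to $I\subseteq[d]$. The same notation applies to sets of vectors and to the rows of a matrix. The Euclidean norm is $\|\cdot\|$, and $B_p^h$ is the unit ball of $\ell_p$ in $\mathbb R^h$. The symbols $\lesssim$ and $\gtrsim$ hide absolute positive constants.

*Normal and adversarial agents.* There are $n$ normal agents, which follow the algorithm synchronously. Their states at time $t$ form the set $X(t)$. An adversarial agent may send arbitrary values, and different values to different agents. At each time, every normal agent has at most $F\ge1$ adversarial neighbors.

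*Accuracy.* For compact convex sets $\mathcal C\subseteq\mathcal B$, let $\delta(\mathcal B,\mathcal C)=\max_{x\in\mathcal B}\operatorname{dist}(x,\mathcal C)$ be their Hausdorff distance. Let $\mu(\mathcal C)$ be the diameter of $\mathcal C$.

*Tools from high-dimensional geometry.* A Gaussian vector or matrix has independent standard normal entries. The Gaussian width of a set $T$ is $w(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$, with $g$ a Gaussian vector. We use the following published results.

**Fact II.1** ([14, Secs. 8.7 and 9.4]). Let $T\subset\mathbb R^d$ be compact and symmetric, and let $\rho=\max_{v\in T}\|v\|$.

(a) (Chevet's inequality) A $b\times d$ Gaussian matrix $G$ satisfies $\mathbb E\max_{v\in T}\|Gv\|\lesssim w(T)+\rho\sqrt b$.

(b) ($M^*$ bound) A uniformly random subspace $E$ of codimension $a\ge1$ satisfies $\mathbb E\operatorname{diam}(T\cap E)\lesssim w(T)/\sqrt a$.

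**Fact II.2** ([16]). Let $G$ be a $p\times h$ Gaussian matrix with $p\ge h$, and let $t>0$. Each of the events $\|G\|>\sqrt p+\sqrt h+t$ and $s_{\min}(G)<\sqrt p-\sqrt h-t$ has probability at most $e^{-t^2/2}$.

**Fact II.3** (Gluskin; see [17]). There are absolute constants $c_1,C_1>0$ such that, if $h\ge C_1p$, a $p\times h$ Gaussian matrix $G$ satisfies $GB_1^h\supseteq c_1\sqrt{\log(h/p)}\,B_2^p$ with probability at least $1/2$.

**Fact II.4** (Garnaev–Gluskin; see [18]). For $1\le a<h$, every subspace of $\mathbb R^h$ of codimension at most $a$ contains a point $z\in B_1^h$ with $\|z\|^2\gtrsim\min\{1,\log(eh/a)/a\}$.

## III. Resilient Bounded Consensus with Disjoint Blocks

In this section, we recall the approach of [1]. The set $[d]$ is partitioned into blocks $I_1,\dots,I_m$. In each block, an agent moves toward a *safe point*, which lies in the convex hull of its normal neighbors whichever $F$ neighbors are adversarial. If the blocks have at most $k$ elements, Helly's theorem provides such a point from $(k+1)F+1$ received values. The normal agents remain in
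$$\mathcal B=\operatorname{conv}(X(0)_{I_1})\times\dots\times\operatorname{conv}(X(0)_{I_m}).$$
For singleton blocks, $\mathcal B$ is the axis-parallel bounding box of $\mathcal C=\operatorname{conv}(X(0))$.

**Conjecture III.1** ([1]). The bounding box satisfies $\delta(\mathcal B,\mathcal C)\le\sqrt{d/2}\,\mu(\mathcal C)$.

This is proved in [1] for $d=3$ and for certain symmetric sets, and an example with ratio $(d-1)/\sqrt{2d}$ is given there.

A product region retains no relation between different blocks. Sharing coordinates between blocks can retain such relations, but the result of [6] shows that it can also remove the entire gain in resilience. We therefore first need to know what a given pattern of overlaps costs.

## IV. Resilient Bounded Consensus with Overlapping Blocks

**Definition** (*Design*). A design $\mathcal P$ is a family of nonempty subsets of $[d]$, called blocks, whose union is $[d]$. A frame is an orthogonal $d\times d$ matrix $Q$. For a finite set $X\subset\mathbb R^d$, put
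$$\mathcal B(X)=\{x:\ (Qx)_I\in\operatorname{conv}((QX)_I)\ \text{ for every } I\in\mathcal P\}.$$

The set $\mathcal B(X)$ is a polytope containing $\operatorname{conv}(X)$, and
$$Y\subseteq\mathcal B(X)\quad\Longrightarrow\quad\mathcal B(Y)\subseteq\mathcal B(X).\tag{1}$$
All agents know $(\mathcal P,Q)$. *Resilient bounded consensus* requires that the normal states stay in $\mathcal B(X(0))$ at all times (safety) and that their mutual distances tend to zero (agreement).

**Definition** (*Safe point*). Given $N>F$ points, counted with multiplicity, a point is safe if it lies in $\mathcal B(Y)$ for every choice $Y$ of $N-F$ of them.

### A. Resilience and Accuracy of a Design

**Definition** (*Effective dimension*). A $\mathcal P$-tree is a tree whose edges carry distinct labels from $[d]$, such that the labels at each vertex lie in a common block. The effective dimension $\kappa(\mathcal P)$ is the largest number of edges in a $\mathcal P$-tree.

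For a partition, $\kappa$ is the largest block size. Theorem V.1 will show that $\kappa$ governs resilience in general.

The *coordinate graph* $\Gamma$ has vertex set $[d]$, and two coordinates are adjacent if they share a block. Thus blocks are cliques of $\Gamma$. The vertices of a path in $\Gamma$, taken in order, label the edges of a $\mathcal P$-tree that is itself a path. Also, a graph of minimum degree at least $k$ has a path on $k+1$ vertices. This gives the following.

**Fact IV.1.** If $\kappa(\mathcal P)\le k$, then every path in $\Gamma$ has at most $k$ vertices, and every subgraph of $\Gamma$ has a vertex of degree less than $k$. Hence blocks have at most $k$ elements, $\Gamma$ is $k$-colorable, and $\Gamma$ has fewer than $kd$ edges.

Our upper bounds use one family of designs.

**Definition** (*Sunflower*). Let $a\ge0$, $b\ge1$ and $a+b\le d$. Choose a *core* $I_0$ of $a$ coordinates. Partition the other coordinates into $\lceil(d-a)/b\rceil$ *petals* $J_\ell$ of size at most $b$. The $(a,b)$-sunflower has the blocks $I_0\cup J_\ell$.

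**Proposition IV.2.** The $(a,b)$-sunflower satisfies $\kappa+1\le(a+1)(b+1)$.

*Proof.* Delete from a $\mathcal P$-tree the edges with labels in the core. At most $a+1$ components remain. Adjacent remaining edges have labels in the same petal, so each component has at most $b+1$ vertices. ∎

The *error* of $(\mathcal P,Q)$ on $X$ is
$$\operatorname{err}(X)=\frac{\delta(\mathcal B(X),\operatorname{conv}X)}{\mu(\operatorname{conv}X)},$$
with the value $0$ for a single point. We compare three optimal errors. In each, designs are restricted by $\kappa(\mathcal P)\le k$.

- $\varepsilon_{\rm fix}(n,d,k)$ is the infimum of $\sup_{|X|\le n}\operatorname{err}(X)$ over fixed pairs $(\mathcal P,Q)$.
- $\varepsilon_{\rm rand}(n,d,k)$ is the infimum of $\sup_{|X|\le n}\mathbb E\operatorname{err}(X)$ over distributions of pairs $(\mathcal P,Q)$.
- $\varepsilon_{\rm part}(n,d,k)$ is defined like $\varepsilon_{\rm rand}$, with $\mathcal P$ required to be a partition.

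In the random case, the pair is drawn once, independently of the initial states, and is then made public. The region $\mathcal B(X(0))$ does not depend on anything the adversaries send.

### B. The Algorithm

We use the update of [4] with the safe points defined above, and treat all coordinates in each round. States are expressed in the frame $Q$.

**Algorithm 1** (for a normal agent $i$). Let $r=(\kappa(\mathcal P)+1)F+1$. In each iteration $t$:

1. Collect the states of the neighbors.
2. For each $j\in[d]$, sort them by coordinate $j$. Compute a safe point $s_j^-$ of the first $r$ states and a safe point $s_j^+$ of the last $r$ states.
3. Set
$$x_i(t+1)=\frac{1}{2d+1}\Big(x_i(t)+\sum_{j=1}^d(s_j^-+s_j^+)\Big).$$

Agents send only their current states and keep no history. Finding a safe point is a linear feasibility problem, although we do not claim that its size is polynomial in $r$.

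## V. Analysis of Resilient Bounded Consensus with Overlapping Blocks

In this section, we first determine resilience, and then accuracy in fixed and in random frames. Whenever the frame is fixed, we take $Q$ to be the identity.

**Theorem V.1.** Let $k=\kappa(\mathcal P)$ and $N>F\ge1$.

(a) Every collection of $N$ points has a safe point if and only if $N\ge(k+1)F+1$.

(b) If $N\le(k+1)F$, no deterministic algorithm achieves resilient bounded consensus on a complete network of $N$ agents with up to $F$ adversaries.

The reduction to minimal positive dependences in the proof is familiar from Boltyanski's $H$-convexity [12]. The point here is that their possible sizes are described by trees.

*Proof.* Let $N\ge(k+1)F+1$, and suppose that there is no safe point. Each $\mathcal B(Y)$ is a finite intersection of half-spaces, each with a nonzero normal supported in a block. From all these half-spaces, choose a minimal family with empty intersection,
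$$\langle u_v,x\rangle\le c_v,\qquad v=0,\dots,q.$$
By Farkas' lemma and minimality, we may rescale the inequalities by positive factors so that $\sum u_v=0$ and $\sum c_v<0$.

This is the only linear dependence among the $u_v$, up to scaling. Otherwise, there would be $\lambda\ne0$ with $\sum\lambda_vu_v=0$ and $\sum\lambda_vc_v=0$. For a suitable real $\tau$, the coefficients $1+\tau\lambda_v$ would be nonnegative and one would vanish. They would show that a proper subfamily has empty intersection.

The matrix with columns $u_0,\dots,u_q$ therefore has rank $q$. Choose $q$ independent rows. Each row has sum zero, so it is a linear combination of vectors $e_v-e_w$ with $v,w$ in its support. Expand the nonzero exterior product of the chosen rows. Some term is nonzero, so we can select one vector $e_{v_j}-e_{w_j}$ for each chosen row $j$ such that the selected vectors are independent.

The $q$ edges $v_jw_j$ thus form a tree on $\{0,\dots,q\}$. Give $v_jw_j$ the label $j$. The labels at $v$ lie in the support of $u_v$, so this is a $\mathcal P$-tree and $q\le k$. Each of the $q+1$ half-spaces misses at most $F$ of the given points. Since $N>(q+1)F$, some point lies in all of them, a contradiction.

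Now let $N\le(k+1)F$. Orient a $\mathcal P$-tree with $k$ edges. Let $u_v\in\mathbb R^d$ be the signed incidence vector of vertex $v$, indexed by the edge labels. Each $u_v$ is supported in a block, and these $k+1$ vectors have sum zero and rank $k$. Hence there are points $y_w$, one for each vertex, with
$$\langle u_v,y_w\rangle=1\quad(v\ne w),\qquad\langle u_w,y_w\rangle=-k.$$
Distribute the $N$ points among the $y_w$, with at most $F$ at each. For every $v$, some $N-F$ of the points avoid $y_v$. A safe point $x$ would therefore satisfy $\langle u_v,x\rangle=1$ for all $v$, which contradicts $\sum u_v=0$. This proves (a).

For (b), use these points as initial states and let every agent follow the algorithm. The same execution occurs if the agents starting at $y_v$ are adversarial and behave correctly. Safety therefore forces an agent starting at $y_w$ to satisfy $\langle u_v,x(t)\rangle=1$ for all $v\ne w$, and hence $\langle u_w,x(t)\rangle=-k$. Since $N>F$, some agent starts elsewhere, and it satisfies $\langle u_w,x(t)\rangle=1$. Agreement fails. ∎

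The design consisting of all pairs has $\kappa=d$, which accounts for the obstruction in [6]. Convergence follows by the argument of [4], [5], which we include for completeness.

**Theorem V.2.** If every $\mathcal G(t)$ is $((\kappa(\mathcal P)+1)F+1)$-robust, then under Algorithm 1 the normal states stay in $\mathcal B(X(0))$ and converge exponentially to a common point.

*Proof.* The safe points exist by Theorem V.1. Any $r$ received states include $r-F$ normal states, so all safe points computed at time $t$ lie in $\mathcal B(X(t))$. By convexity and (1), $\mathcal B(X(t+1))\subseteq\mathcal B(X(t))$. This proves safety. It also shows that the intervals spanned by the normal values of any coordinate are nested.

Fix $j$ and $t$, and rescale this interval to $[0,1]$ unless it is a point. Put $\alpha=1/(2d+1)$. Let $H_s$ be the set of normal agents whose $j$th coordinate at time $t+s$ exceeds $1-\alpha^s/2$. Let $L_s$ be the set of those for which it is less than $\alpha^s/2$. These sets are disjoint. Since each agent gives weight $\alpha$ to its own state, $H_{s+1}\subseteq H_s$ and $L_{s+1}\subseteq L_s$.

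Suppose that both sets are nonempty. By robustness and symmetry, we may assume that some $i\in H_s$ has $r$ neighbors outside $H_s$. At least $r-F$ of them are normal. So the $r-F$ smallest $j$th coordinates received by $i$ are at most $1-\alpha^s/2$, and the same holds for the $j$th coordinate of $s_j^-$. Hence $i\notin H_{s+1}$.

One of the two sets is therefore empty after $n$ steps. The length of the interval is then at most $1-\alpha^n/2$. ∎

### A. Accuracy in a Fixed Frame

**Theorem V.3.** For all positive integers $n,d,k$,
$$\varepsilon_{\rm fix}(n,d,k)=\frac{m-1}{\sqrt{2m}},\qquad m=\min\{n,\lceil d/k\rceil\}.$$
Every partition into $\lceil d/k\rceil$ blocks of size at most $k$ attains this value. In particular, Conjecture III.1 holds with the sharp constant $(d-1)/\sqrt{2d}$.

*Proof.* Take such a partition and a set $X$ with $|X|\le n$. Write $\mathcal C=\operatorname{conv}X$ and $\mu=\mu(\mathcal C)$. The distance to $\mathcal C$ is convex, so its maximum $\delta$ on $\mathcal B(X)$ is attained at an extreme point. Translate that point to the origin. On each block, it agrees with a point of $X$. Merging blocks that use the same point gives a partition $J_1,\dots,J_q$ with $q\le m$, and points $p_\ell\in X$ with $(p_\ell)_{J_\ell}=0$.

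Assume $\delta>0$, and choose a unit vector $u$ with $\langle u,p\rangle\ge\delta$ on $\mathcal C$. Let $u_\ell$ equal $u$ on $J_\ell$ and zero elsewhere. Put
$$\lambda_\ell=\|u_\ell\|^2,\qquad v_\ell=\lambda_\ell u-u_\ell,\qquad z=\sum_\ell\lambda_\ell p_\ell.$$
Then $\sum\lambda_\ell=1$, $\sum v_\ell=0$, $\|v_\ell\|^2=\lambda_\ell(1-\lambda_\ell)$ and $\langle u_\ell,p_\ell\rangle=0$. By Cauchy–Schwarz,
$$\delta\le\sum_\ell\lambda_\ell\langle u,p_\ell\rangle=\sum_\ell\langle v_\ell,p_\ell-z\rangle\le\sqrt{q-1}\,\Big(\sum_\ell\lambda_\ell\|p_\ell-z\|^2\Big)^{1/2}.$$
Moreover,
$$\sum_\ell\lambda_\ell\|p_\ell-z\|^2=\sum_{\ell<\ell'}\lambda_\ell\lambda_{\ell'}\|p_\ell-p_{\ell'}\|^2\le\frac{1-\sum\lambda_\ell^2}{2}\mu^2\le\frac{q-1}{2q}\mu^2.$$
Thus $\delta/\mu\le(q-1)/\sqrt{2q}\le(m-1)/\sqrt{2m}$.

Conversely, let $\kappa(\mathcal P)\le k$ and $m\ge2$. By Fact IV.1, $\Gamma$ has an independent set $S$ of size $m$. Take $X=\{e_j:j\in S\}$, which has diameter $\sqrt2$. Every block meets $S$ at most once, so $\sum_{j\in S}e_j\in\mathcal B(X)$. The nearest point of $\operatorname{conv}X$ is the centroid, at distance $(m-1)/\sqrt m$. ∎

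### B. Accuracy in a Random Frame

Overlap does help once the frame is random. Define
$$\Phi(k,L)=\min\left\{\sqrt{1+L/k},\ \sqrt L/k^{1/4}\right\}.$$

**Theorem V.4.** For all $n\ge2$ and $d,k\ge1$,
$$\varepsilon_{\rm part}(n,d,k)\lesssim\sqrt{1+(\log n)/k},\qquad\varepsilon_{\rm rand}(n,d,k)\lesssim\Phi(k,\log n),\tag{2}$$
and $\varepsilon_{\rm rand}(n,d,k)=0$ if $k\ge2n-1$.

There is an absolute constant $c_0>0$ such that, if $k\le c_0\min\{n,d\}$ and $\Lambda=\log(\min\{n,d\}/k)$, then
$$\varepsilon_{\rm part}(n,d,k)\gtrsim\sqrt{1+\Lambda/k},\qquad\varepsilon_{\rm rand}(n,d,k)\gtrsim\Phi(k,\Lambda).\tag{3}$$

For fixed $\gamma>0$, large $n$ and $d\ge n$, the theorem gives the following orders, with constants depending only on $\gamma$.

| Range of $k$ | Disjoint blocks | Overlapping blocks |
|---|---|---|
| $k\le\log n$ | $\sqrt{(\log n)/k}$ | $\sqrt{(\log n)/k}$ |
| $\log n\le k\le\log^2n$ | $1$ | $1$ |
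| $\log^2n\le k\le n^{1-\gamma}$ | $1$ | $\sqrt{\log n}/k^{1/4}$ |

We prove (2) here and (3) in the next subsection. The reason for the gain is as follows. A point of $\mathcal B$ agrees on each block with some point of $\mathcal C$. In a sunflower, all these points of $\mathcal C$ have the same core coordinates, so they lie in one random slice of $\mathcal C$. Such slices have small diameter.

**Proposition V.5.** Let $\mathcal P$ be the $(a,b)$-sunflower, and let $Q$ be a uniformly random orthogonal matrix. For $n\ge2$ and every fixed set $X$ with $|X|\le n$,
$$\mathbb E\max_{\emptyset\ne Y\subseteq X}\operatorname{err}(Y)\lesssim\sqrt{\frac{\log n}{b}}+\min\left\{1,\sqrt{\frac{\log n}{a}}\right\},$$
where the minimum is $1$ for $a=0$. If the affine span of $X$ has dimension at most $a$, then $\mathcal B(X)=\operatorname{conv}X$ almost surely.

*Proof.* We may assume $|X|\ge2$. Let $T$ be the convex hull of the unit vectors $(x-y)/\|x-y\|$, for distinct $x,y\in X$. It is symmetric and has fewer than $n^2$ vertices, so $w(T)\le2\sqrt{\log n}$. Put
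$$T_0=\{v\in T:(Qv)_{I_0}=0\},\qquad\rho=\max_{v\in T_0}\|v\|,\qquad D^2=\sum_\ell\max_{v\in T_0}\|(Qv)_{J_\ell}\|^2.$$

Let $Y\subseteq X$ have diameter $\mu$, and let $x\in\mathcal B(Y)$. For each $\ell$, choose $p_\ell\in\operatorname{conv}Y$ such that $Qp_\ell$ and $Qx$ agree on $I_0\cup J_\ell$. Then $p_\ell-p_1\in\mu T_0$, and
$$\|x-p_1\|^2=\sum_\ell\|(Q(p_\ell-p_1))_{J_\ell}\|^2\le\mu^2D^2.$$
Thus $\operatorname{err}(Y)\le D$ for every $Y$. If $T$ spans at most $a$ dimensions, then $T_0=\{0\}$ almost surely, which proves the last assertion.

Condition on the core rows of $Q$. This fixes $T_0$ inside their kernel, which we identify isometrically with $\mathbb R^p$, where $p=d-a$. The other rows act on this kernel as a uniformly random orthogonal matrix $R$.

We compare $R$ with a $p\times p$ Gaussian matrix $G$, as in [15]. In the polar decomposition $G=RS$, the factors are independent and $\mathbb ES=\sigma\,\mathrm{Id}$. Here $\sigma=\mathbb Es$ for a uniformly chosen singular value $s$ of $G$. We have $\mathbb Es^2=p$ and $\mathbb Es^4=p(2p+1)\le3p^2$. Hölder's inequality gives $\sigma^2\ge(\mathbb Es^2)^3/\mathbb Es^4\ge p/3$.

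The function $f(M)=\max_{v\in T_0}\|(Mv)_{J_\ell}\|$ is convex, positively homogeneous and $\rho$-Lipschitz in the Frobenius norm. By the Gaussian Poincaré inequality, $f(G)$ has variance at most $\rho^2$. Jensen's inequality and Fact II.1(a) now give
$$\mathbb Ef(R)^2\le\frac3p\,\mathbb Ef(G)^2\lesssim\frac{w(T)^2+b\rho^2}{p}.$$
There are at most $2p/b$ petals, so the conditional expectation of $D$ is $\lesssim w(T)/\sqrt b+\rho$. Finally, $\rho\le1$, and Fact II.1(b) gives $\mathbb E\rho\lesssim w(T)/\sqrt a$ for $a\ge1$. ∎

*Proof of the upper bounds in Theorem V.4.* If $k\ge d$, a single block has error zero. Let $k<d$. The $(0,k)$-sunflower is a partition and has expected error $\lesssim\sqrt{1+(\log n)/k}$. This gives both bounds in (2) when $k\le2$.

For $k\ge3$, also consider $a=b=\lfloor\sqrt{k+1}\rfloor-1\ge\sqrt k/3$. Proposition IV.2 gives $\kappa\le k$, and the expected error is $\lesssim\sqrt{\log n}/k^{1/4}$.

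If $k\ge2n-1$, the $(n-1,1)$-sunflower has $\kappa\le k$ and has error zero almost surely. ∎

**Remark V.6.** Apply Proposition V.5 to the initial states of all agents, with $n$ their total number. Because of the maximum over $Y$, the bound remains valid if the adversary chooses which agents to corrupt after seeing $Q$.

### C. Optimality of the Accuracy Bounds

A sunflower with $\kappa\le k$ has a core of size $O(\sqrt k)$ or petals of size $O(\sqrt k)$. We show that every design has one of two corresponding weaknesses, and then convert each weakness into error.

For a vertex set $K$ of a graph, let $\partial K$ be the set of vertices outside $K$ with a neighbor in $K$.

**Lemma V.7.** Let $\Gamma$ be a graph on $[d]$, where $d\ge40k$, in which every path has at most $k$ vertices. Put $a=\lceil2\sqrt k\rceil$ and $b=4a$. At least one of the following holds.

(i) Some set of at least $d/2$ vertices contains no clique of size $b$.

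(ii) There are disjoint sets $K_1,\dots,K_m$, with no edges between different sets, such that
$$|K_i|\le d/2,\qquad|\partial K_i|\le a,\qquad\sum_i|K_i|\ge d/16.$$

The proof adapts Dirac's argument for cycles through prescribed vertices [19], and uncrosses minimum cuts in the manner of Gomory and Hu [20].

*Proof.* Take a maximal family $\mathcal W$ of disjoint cliques of size $b$. If (i) fails, then $q=|\mathcal W|>d/(2b)$.

A *separation* is a pair $(A,B)$ with $A\cup B=[d]$ and no edge between $A\setminus B$ and $B\setminus A$. Its *order* is $|A\cap B|=|A|+|B|-d$. Every clique lies in $A$ or in $B$. The pair *separates $W$ from $W'$* if $W\subseteq A$ and $W'\subseteq B$. Two distinct members of $\mathcal W$ are *linked* if no separation of order at most $a$ separates one from the other.

*Step 1: each $W_0\in\mathcal W$ is linked to at most $2k/b$ members.* Suppose otherwise. For $t=1,\dots,\lfloor a/8\rfloor+1$, we construct a path $R$ and $t$ disjoint *marked* cliques with the following properties:

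- the marked cliques include $W_0$, each has at least $b/2$ vertices, and all their vertices lie on $R$;
- $R$ splits into at most $4t$ intervals, each of which lies in one marked clique or avoids them all.

For $t=1$, take a path through $W_0$. Suppose that $R$ is given and $t\le a/8$. Since $R$ has at most $k$ vertices, at most $2k/b$ members of $\mathcal W$ have more than half their vertices on $R$. So there is a member $W$ linked to $W_0$ for which $W^*=W\setminus R$ has at least $b/2>a$ vertices.

No separation $(A,B)$ of order at most $a$ separates $W^*$ from $W_0$. Indeed, $W^*$ would meet $A\setminus B$, which would force $W\subseteq A$. By Menger's theorem, there are $a+1$ disjoint paths from $W^*$ to $W_0$. Shorten each so that it meets $W^*$ only in its first vertex and $R$ only in its last.

Since $a+1>8t$, three of these paths end in the same interval, at vertices $u,v,w$ in this order. If the interval avoids the marked cliques, remove the part of $R$ strictly between $u$ and $v$. If it lies in a marked clique, reorder the vertices strictly between $u$ and $w$ so that $v$ follows $u$, and remove the edge $uv$. In both cases, reconnect $u$ to $v$ using their two paths to $W^*$ and a path through all of $W^*$. Mark $W^*$. One interval has been split in two and at most three have been added, so the induction continues.

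The last path has more than $(a/8)(b/2)=a^2/4\ge k$ vertices, a contradiction.

*Step 2: choice of a root.* Since $b\le8k$ and $d\ge40k$, we have $q\ge2+4k/b$. Each member of $\mathcal W$ is therefore not linked to at least $q-1-2k/b\ge q/2$ others, and there are at least $q^2/4$ unlinked pairs.

For each such pair, take a separation of minimum order between its members. At least one of $A\setminus B$ and $B\setminus A$ has at most $d/2$ vertices. By averaging, there are $W_0\in\mathcal W$ and a family $\mathcal W'$ of at least $q/4$ members with this property: each $W\in\mathcal W'$ has a minimum-order separation $(A,B)$ from $W_0$ with order at most $a$ and $|A\setminus B|\le d/2$.

*Step 3: uncrossing.* Two separations $(A,B)$ and $(A',B')$ give the separations
$$(A\cap A',\,B\cup B')\quad\text{and}\quad(A\cup A',\,B\cap B'),\tag{4}$$
with the same total order. Hence, if both separate $W$ from $W_0$ with minimum order, so do the two in (4). For each $W\in\mathcal W'$, there is thus a minimum-order separation $(A_W,B_W)$ from $W_0$ such that $A_W\subseteq A$ and $B_W\supseteq B$ for every other such separation $(A,B)$. Put $K_W=[d]\setminus B_W$. Then $|K_W|\le d/2$ and $\partial K_W\subseteq A_W\cap B_W$, so $|\partial K_W|\le a$.

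Let $W,W'\in\mathcal W'$. We make two observations.

First, suppose that $W\subseteq A_{W'}$. Applied to their two separations, (4) separates $W$ and $W'$, respectively, from $W_0$. Both resulting orders must be minimum, so $A_W\subseteq A_{W'}$.

Second, suppose that $W\not\subseteq A_{W'}$ and $W'\not\subseteq A_W$. Then $W\subseteq B_{W'}$ and $W'\subseteq B_W$. The separations
$$(A_W\cap B_{W'},\,B_W\cup A_{W'})\quad\text{and}\quad(A_{W'}\cap B_W,\,B_{W'}\cup A_W)$$
separate $W$ and $W'$, respectively, from $W_0$, again with the same total order. Both orders are minimum, so $A_W\subseteq B_{W'}$. Thus $K_W\cup\partial K_W$ is disjoint from $K_{W'}$.

Choose a minimal subfamily $\mathcal W''\subseteq\mathcal W'$ such that each member of $\mathcal W'$ lies in $A_W$ for some $W\in\mathcal W''$. By the first observation and minimality, the second applies to any two distinct members of $\mathcal W''$. Their sets $K_W$ are therefore disjoint and nonadjacent. The total size of these sets is at least
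$$b|\mathcal W'|-a|\mathcal W''|\ge\frac{3b}{4}\cdot\frac q4>\frac{3d}{32}.$$
This proves (ii). ∎

We now choose the initial states. Let $k\le c_0\min\{n,d\}$ and $h=\lfloor\min\{n,d\}/100\rfloor$. For small enough $c_0$,
$$d\ge1000k,\qquad h\ge8k\max\{C_1,2\},\qquad\log(h/(8k))\gtrsim\Lambda\ge1.\tag{5}$$
Let $G$ be a $d\times h$ Gaussian matrix. Take
$$X=\{\pm Ge_1,\dots,\pm Ge_h\},\qquad\mathcal C=\operatorname{conv}X=GB_1^h.$$
Then $|X|\le n$, and the law of $X$ is invariant under orthogonal maps. By Fubini's theorem, it suffices to bound $\mathbb E\operatorname{err}(X)$ from below for each fixed design with $\kappa\le k$, in the identity frame. We fix such a design for the rest of this subsection.

**Lemma V.8.** Let $K_1,\dots,K_m$ be fixed disjoint sets of coordinates, each of size at most $d/2$, with total size at least $d/16$. Let $x_i$ be a vector supported in $K_i$ and depending on $G$. Suppose that all signed sums $\sum_i\pm x_i$ lie in $\mathcal B(X)$, and that
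$$\Pr(\|x_i\|^2\ge\theta|K_i|)\ge1/12\quad\text{for every }i.$$
Then $\mathbb E\operatorname{err}(X)\gtrsim\sqrt\theta$.

*Proof.* The range $V$ of $G$ is a subspace containing $\mathcal C$. Averaging the squared distance to $V$ over the signs gives
$$\delta(\mathcal B(X),\mathcal C)^2\ge\sum_i\operatorname{dist}(x_i,V)^2.$$
Let $E_i$ be the event that
$$\|G\|\le\tfrac32\sqrt d,\qquad s_{\min}(G_{[d]\setminus K_i})\ge\tfrac12\sqrt d,\qquad\|x_i\|^2\ge\theta|K_i|.$$
Fact II.2 with $t=\sqrt d/10$ gives $\Pr(E_i)\ge1/12-2e^{-d/200}\ge1/20$.

On $E_i$, every $z\in\mathbb R^h$ satisfies
$$\|x_i-Gz\|\ge\|G_{[d]\setminus K_i}z\|\ge\|Gz\|/3.$$
Hence $\|x_i\|\le4\|x_i-Gz\|$, and so $\operatorname{dist}(x_i,V)^2\ge\theta|K_i|/16$.

Put $Z=d^{-1}\sum_i|K_i|\mathbf 1_{E_i}\in[0,1]$. If $Z>0$, then $\mu(\mathcal C)\le3\sqrt d$. Therefore
$$\operatorname{err}(X)\ge\sqrt{\theta Z}/12\ge\sqrt\theta\,Z/12.$$
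Since $\mathbb EZ\ge1/320$, the claim follows. ∎

**Lemma V.9.** If a set $U$ of at least $d/2$ coordinates meets every block in at most $b$ elements, then $\mathbb E\operatorname{err}(X)\gtrsim\sqrt{\Lambda/b}$.

*Proof.* By Fact IV.1, at most $d/4$ vertices of $\Gamma$ have degree $8k$ or more. Remove them from $U$ to obtain $U'$, with $|U'|\ge d/4$. For $j\in U'$, the set $\Gamma[j]$ consisting of $j$ and its neighbors has at most $8k$ elements.

Call $j\in U'$ *good* if the projection $\mathcal C_{\Gamma[j]}$ contains the ball of radius $c\sqrt\Lambda$ about the origin. By Fact II.3 and (5), for a suitable absolute $c>0$, each $j\in U'$ is good with probability at least $1/2$. Put $x_j=c\sqrt{\Lambda/b}\,e_j$ if $j$ is good, and $x_j=0$ otherwise.

Let $x$ be a signed sum of these vectors, and let $I$ be a block. If $I$ contains no good coordinate, then $x_I=0\in\mathcal C_I$. If $I$ contains a good coordinate $j$, then $I\subseteq\Gamma[j]$ and $\|x_I\|\le c\sqrt\Lambda$, so again $x_I\in\mathcal C_I$. Apply Lemma V.8 to the singletons of $U'$. ∎

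**Lemma V.10.** Let $1\le a\le2k$. If $\Gamma$ has sets $K_i$ as in Lemma V.7(ii) for this value of $a$, then $\mathbb E\operatorname{err}(X)\gtrsim\min\{1,\sqrt{\Lambda/a}\}$.

*Proof.* Let $z_i$ be the lexicographically first point of largest Euclidean norm in $B_1^h\cap\ker G_{\partial K_i}$. By Fact II.4 and (5), $\|z_i\|^2\gtrsim\min\{1,\Lambda/a\}$. Let $x_i$ equal $Gz_i$ on $K_i$ and zero elsewhere.

Let $x$ be a signed sum of the $x_i$. A block that meets $K_i$ lies in $K_i\cup\partial K_i$. Both $x$ and $Gz_i$ vanish on $\partial K_i$, so on this block $x$ agrees with one of the points $\pm Gz_i\in\mathcal C$. On a block that meets no $K_i$, it agrees with $0\in\mathcal C$. Thus $x\in\mathcal B(X)$.

The vector $z_i$ is independent of the rows $G_{K_i}$. Hence $\|x_i\|^2/\|z_i\|^2$ is chi-squared with $|K_i|$ degrees of freedom. By the Paley–Zygmund inequality, it is at least $|K_i|/2$ with probability at least $1/12$. Apply Lemma V.8. ∎

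*Proof of the lower bounds in Theorem V.4.* Lemma V.9 with $U=[d]$ and $b=k$ gives
$$\mathbb E\operatorname{err}(X)\gtrsim\sqrt{\Lambda/k}.$$
Next, apply Lemma V.7 to the coordinate graph, as Fact IV.1 and (5) allow. Lemma V.9 in case (i), or Lemma V.10 in case (ii), gives
$$\mathbb E\operatorname{err}(X)\gtrsim\min\{1,\sqrt\Lambda/k^{1/4}\}.$$
Since $\Phi(k,\Lambda)^2\le\Lambda/k+\min\{1,\Lambda/\sqrt k\}$, the bound on $\varepsilon_{\rm rand}$ follows.

If the design is a partition, its blocks have empty boundary in $\Gamma$. Lemma V.10 applies to them with $a=1$ and gives $\mathbb E\operatorname{err}(X)\gtrsim1$. Together with the first estimate, this proves the bound on $\varepsilon_{\rm part}$. ∎

## VI. Illustration

We illustrate the role of the overlap pattern with an example that can be computed by hand. Let $d=300$ and $F=2$, and use the identity frame. Suppose that $\mathcal C$ is the segment from the origin to $(1,\dots,1)$.

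| Design | $\kappa$ | Robustness in Theorem V.2 | Error |
|---|---|---|---|
| One block | $300$ | $603$ | $0$ |
| Partition into triples | $3$ | $9$ | $1/2$ |
| Chain $\{j,j+1\}$, $j<300$ | $300$ | $603$ | $0$ |
| Star $\{1,j\}$, $j>1$ | $3$ | $9$ | $0$ |

For the partition, a farthest point of $\mathcal B$ equals $1$ on half of the triples and $0$ on the others. The chain and the star both force all coordinates to be equal, so $\mathcal B=\mathcal C$. Each consists of $299$ pairs. However, the chain supports a tree using every coordinate, while the star is a $(1,1)$-sunflower whose largest trees have three edges.

In a fixed frame, this success depends on the initial states. By Theorem V.3, every design with $\kappa\le3$ has error at least $99/\sqrt{200}>7$ on some set of $100$ points in $\mathbb R^{300}$.

## VII. Conclusion

The resilience of a family of coordinate blocks is determined by the largest tree that the blocks support. At a given resilience, partitions have the best worst-case accuracy in a fixed frame. A public random frame, independent of the initial states, removes the dimension from the expected error. For large $n$, $d\ge n$ and $k\le n^{1-\gamma}$, overlap improves the order of that error exactly when $k$ grows faster than $\log^2n$, and sunflowers are optimal up to constants.

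Two questions remain. Our bounds differ in their logarithmic factor when $k$ is close to $\min\{n,d\}$ or $n$ is superpolynomial in $d$, and the lower bound does not cover $k>c_0\min\{n,d\}$. We also do not know whether projections onto arbitrary subspaces, in place of coordinate blocks of one orthonormal frame, can improve the exponent $1/4$.
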